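# A Line-Crossing Proof of Optimal False Discovery Control in Spatial Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Summary

This article gives a short proof of the oracle theorem of Sun, Reich, Cai, Guindani and Schwartzman (2015). For a known model on a domain of finite measure, and under a differentiability assumption, that theorem says that thresholding the posterior null probability misses the least signal at a given marginal false discovery rate. We attach a straight line to each decision rule and obtain optimality from the fact that two distinct lines cross at most once. There is no need to prove that the error rate is monotone in the threshold, to show that the nominal level is attained, or to construct a Lagrange multiplier. Under the original two approximation conditions, we also derive the asymptotic validity of both pixel procedures from one inequality. The cluster-wise theorems follow in a few lines.

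### Keywords

Compound decision theory; false discovery exceedance; marginal false discovery rate; oracle procedure; random field

## 1. Introduction

Consider a spatial domain $S$ on which a random signal $\mu$ is corrupted by noise $\varepsilon$,

$$X(s)=\mu(s)+\varepsilon(s),\qquad s\in S. \tag{1.1}$$

From finitely many observations of $X$, one wants to find where $\mu$ leaves a given range while keeping the share of wrongly flagged area small. This is a spatial form of false discovery rate (FDR) control (Benjamini and Hochberg, 1995; Pacifico et al., 2004).

Sun et al. (2015), henceforth SRCGS, rest their treatment of this problem on two theorems. Their Theorem 1 identifies the optimal rule under a constraint on the marginal FDR (mFDR), and is our main target. Their Theorem 3 shows that procedures computed on a grid of pixels are valid as the grid is refined. We prove both in full.

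The optimality result has several close relatives. Sun and Cai (2007, 2009) linked mFDR control to weighted classification through a monotone ratio condition, and SRCGS follow that route. For finitely many hypotheses, optimality among all rules is known; see Xie et al. (2011) and Heller and Rosset (2021). Basu et al. (2018) write the constraint in linear form and rank hypotheses by a ratio of value to cost. Nie and Wu (2023) treat independent tests through randomized Neyman–Pearson rules. The shortest earlier proof known to us is the Lagrangian one, as presented by Fu et al. (2019, Appendix B.1); see also Cai et al. (2019). It first studies the mFDR as a function of the threshold, in order to find a threshold that uses up the nominal level exactly. Only then does it compare rules.

In this article we remove that first stage. A competitor that satisfies the constraint is compared with the threshold rules that *violate* it. Every threshold above the oracle threshold gives such a rule, by the definition of a supremum. A comparison of two lines shows that each of these rules has more power than the competitor, and we then let the threshold decrease to the oracle value. The comparison is a form of the argument of Neyman and Pearson (1933), and viewing the Bayes risk as an envelope of lines is classical (DeGroot, 1970). Our contribution is the shorter proof, not the optimality principle.

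Section 2 fixes the error measures. Sections 3 and 4 state the results for oracle rules and for finite procedures, with the theorem numbers of SRCGS. Section 5 compares the argument with earlier ones. Section 6 contains all the proofs, which use no result from the multiple testing literature.

## 2. Error Measures on a Spatial Domain

The following conventions hold throughout. The domain carries a measure $\nu$ with $\nu(S)<\infty$, as is implicit in the areas and pixel weights of SRCGS. The data are $\boldsymbol X^n=(X_1,\dots,X_n)$. The model parameters are known, and $P$ and $E$ refer to the joint law of signal and noise. Random fields, including conditional probabilities, are taken jointly measurable in the sample point and the location. The level $\alpha$ lies in $(0,1)$, and $0/0=0$ in error rates.

### 2.1. Point-wise inference

The null hypothesis at $s$ is $\mu(s)\in A$, and $\theta(s)=I\{\mu(s)\notin A\}$ is the true state. A decision rule $\delta$ is a measurable $\{0,1\}$-valued function of $(\boldsymbol X^n,s)$. Put

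$$R=\{s:\delta(s)=1\},\quad S_1=\{s:\theta(s)=1\},\quad S_{\rm FP}=R\setminus S_1,\quad S_{\rm FN}=S_1\setminus R.$$

The marginal FDR and the missed discovery rate are

$$\mathrm{mFDR}=\frac{E\nu(S_{\rm FP})}{E\nu(R)},\qquad \mathrm{MDR}=E\nu(S_{\rm FN}).$$

For a fixed $c_0>0$ and a tolerance $\tau$, the false discovery proportion, rate and exceedance are

$$\mathrm{FDP}=\frac{\nu(S_{\rm FP})}{\nu(R)}I\{\nu(R)>c_0\},\qquad \mathrm{FDR}=E(\mathrm{FDP}),\qquad \mathrm{FDX}_\tau=P(\mathrm{FDP}>\tau).$$

### 2.2. Cluster-wise inference

Let clusters $C_1,\dots,C_K$ have fixed weights $w_k>0$, states $\vartheta_k\in\{0,1\}$, and decisions $\Delta_k\in\{0,1\}$ based on $\boldsymbol X^n$. The false cluster rate and its marginal version are

$$\mathrm{FCR}=E\left\{\frac{\sum_k w_k(1-\vartheta_k)\Delta_k}{(\sum_k w_k\Delta_k)\vee1}\right\},\qquad \mathrm{mFCR}=\frac{E\sum_k w_k(1-\vartheta_k)\Delta_k}{E\sum_k w_k\Delta_k}.$$

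The missed cluster rate is $\mathrm{MCR}=E\sum_k w_k\vartheta_k(1-\Delta_k)$.

## 3. Decision Theory and Oracle Rules

### 3.1. The point-wise oracle

Define the oracle statistic and its threshold rules by

$$T(s)=P\{\theta(s)=0\mid\boldsymbol X^n\},\qquad \delta_t(s)=I\{T(s)<t\},$$

and let

$$G_j(t)=\int_S P\{T(s)<t,\ \theta(s)=j\}\,d\nu(s),\qquad j=0,1.$$

Write $g_j=G_j'$. The monotone ratio condition (MRC) asks that $g_1/g_0$ be decreasing where it is defined.

**Theorem 1.** *Assume that $G_0$ and $G_1$ are differentiable on $(0,1)$.*

**a.** *For $\lambda\ge0$, the classification risk $E\{\lambda\nu(S_{\rm FP})+\nu(S_{\rm FN})\}$ is minimized by $\delta_t$ with $t=(1+\lambda)^{-1}$.*

**b.** *For $0<t<1$ we have $t\,g_1(t)=(1-t)\,g_0(t)$. In particular, $T$ satisfies the MRC.*

**c.** *Let $t_{OR}=\sup\{t\in[0,1]:\mathrm{mFDR}(\delta_t)\le\alpha\}$. Then $\delta_{t_{OR}}$ has $\mathrm{mFDR}\le\alpha$, and its MDR is the smallest among all rules with $\mathrm{mFDR}\le\alpha$.*

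**Remark 1.** SRCGS state (c) for competitors that threshold a statistic satisfying the MRC. Part (c) covers these and all other rules. The proof of (a) uses no smoothness, and that of (c) uses only the continuity of $G_1$ at $t_{OR}$ when $t_{OR}<1$.

**Remark 2.** Nothing is lost by taking $t\le1$. Every larger threshold rejects all of $S$. If that rule meets the constraint, it is trivially optimal. If it does not, the supremum is unchanged.

### 3.2. The cluster-wise oracle

Let $T_k=P(\vartheta_k=0\mid\boldsymbol X^n)$, $p_k=P(\vartheta_k=1)$ and $G_{jk}(t)=P(T_k<t\mid\vartheta_k=j)$. Let $\boldsymbol\Delta_t$ reject the clusters with $T_k<t$.

**Theorem 2.** *Assume that each $G_{jk}$ has a derivative $g_{jk}$ on $(0,1)$.*

**a.** *For $\lambda\ge0$, the risk $E\sum_k w_k\{\lambda(1-\vartheta_k)\Delta_k+\vartheta_k(1-\Delta_k)\}$ is minimized by $\boldsymbol\Delta_{1/(1+\lambda)}$.*

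**b.** *The ratio $\sum_k w_kp_kg_{1k}(t)\big/\sum_k w_k(1-p_k)g_{0k}(t)$ is decreasing where it is defined.*

**c.** *With $t^c_{OR}=\sup\{t\in[0,1]:\mathrm{mFCR}(\boldsymbol\Delta_t)\le\alpha\}$, the rule $\boldsymbol\Delta_{t^c_{OR}}$ has $\mathrm{mFCR}\le\alpha$ and minimizes the MCR under this constraint.*

## 4. Finite Procedures and Their Validity

### 4.1. FDR and FDX control on pixels

Fix a partition of $S$ into $m$ pixels $B_1,\dots,B_m$ of positive measure, and fix points $s_i\in B_i$. For $s\in B_i$ put $\mu^m(s)=\mu(s_i)$ and $\theta^m(s)=\theta(s_i)$. Order the pixels so that $T(s_{(1)})\le\dots\le T(s_{(m)})$, breaking ties by index. Define

$$R_j=\bigcup_{i\le j}B_{(i)},\qquad Q_j=\frac1{\nu(R_j)}\int_{R_j}(1-\theta^m)\,d\nu,$$

with $R_0=\emptyset$ and $Q_0=0$. Thus $Q_j$ is the null fraction of $R_j$ when each pixel takes the state of its representative point. The ordering depends only on the data, so

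$$E(Q_j\mid\boldsymbol X^n)=\nu(R_j)^{-1}\sum_{i\le j}T(s_{(i)})\,\nu(B_{(i)}),\qquad j\ge1.$$

The two procedures of SRCGS can therefore be written as follows, with $j$ ranging over $0,\dots,m$.

**Procedure 1** (FDR control). Reject $R_r$, where $r=\max\{j:E(Q_j\mid\boldsymbol X^n)\le\alpha\}$.

**Procedure 2** (FDX control). Fix $\varepsilon_0\in(0,\tau)$. Reject $R_r$, where $r=\max\{j:P(Q_j>\tau-\varepsilon_0\mid\boldsymbol X^n)\le\alpha\}$.

Let $A$ be a closed interval, possibly unbounded. We use the same two conditions as SRCGS.

**Condition 1.** For each finite endpoint $a$ of $A$, $\int_S P\{|\mu(s)-a|<\eta\}\,d\nu(s)\to0$ as $\eta\downarrow0$.

**Condition 2.** For each $\eta>0$, the sequence of partitions satisfies $\int_S P\{|\mu(s)-\mu^m(s)|\ge\eta\}\,d\nu(s)\to0$ as $m\to\infty$.

**Theorem 3.** *Under Conditions 1 and 2, as $m\to\infty$,*

**a.** *Procedure 1 has $\mathrm{FDR}\le\alpha+o(1)$;*

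**b.** *Procedure 2 has $\mathrm{FDX}_\tau\le\alpha+o(1)$.*

**Corollary 1.** *If $S$ is finite and the pixels are its points, both bounds hold without the $o(1)$ term, and Conditions 1 and 2 are not needed.*

### 4.2. FCR control on clusters

**Procedure 3** (FCR control). Order the clusters by increasing $T_k$. Reject the first $r$, where $r$ is the largest $j\in\{0,\dots,K\}$ with $\sum_{k\le j}w_{(k)}T_{(k)}\le\alpha\sum_{k\le j}w_{(k)}$.

**Theorem 4.** *Procedure 3 has $\mathrm{FCR}\le\alpha$.*

## 5. Comparison with Earlier Proofs

The substance of Theorem 1 is part (c). Our proofs of (a) and (b) are those of SRCGS in shorter notation. All three proofs of (c) in Table 1 condition on the data and maximize an integrand point by point. The table lists what each one adds.

**Table 1.** Further steps in three proofs of oracle optimality.

| Step | SRCGS | Lagrangian proof (Fu et al.) | Section 6.1 |
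|---|---|---|---|
| Use the MRC | yes | no | no |
| Prove that the mFDR is monotone in $t$ | yes | yes | no |
| Find a threshold with mFDR exactly $\alpha$ | yes | yes | no |
| Bound the threshold from below | $t_{OR}>\alpha$ | $t_{OR}>\alpha$ | $t_{OR}\ge\alpha$ suffices |
| Compare powers | through risks and rejection areas | through the transform $(x-\alpha)/(1-x)$ and a multiplier | through the sign of a line and a limit in $t$ |

Dropping exact attainment also removes exceptional cases. Suppose that $S$ is one point and $T$ has a smooth density that is positive exactly on $(\alpha,1)$. Then $t_{OR}=\alpha$, no threshold has mFDR equal to $\alpha$, and the multiplier $(t_{OR}-\alpha)/(1-t_{OR})$ vanishes. A proof through exact attainment must treat this model separately, whereas Section 6.1 applies unchanged.

For Theorem 3 the gain is more modest. The only earlier proof we know is that of SRCGS, and the idea of bounding the area where $\theta\ne\theta^m$ is theirs. They decompose the FDR and the FDX in two separate calculations. We bound the FDP once, before taking any expectation, and read off both results.

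## 6. Proofs

### 6.1. Proof of Theorem 1

Attach to each rule $\delta$ the line

$$\ell_\delta(u)=u\,E\nu(R)-E\nu(S_{\rm FP})=E\int_S(u-T)\,\delta\,d\nu .$$

The second equality follows from Fubini's theorem and conditioning on $\boldsymbol X^n$. By the first expression,

$$\mathrm{mFDR}(\delta)\le\alpha\iff\ell_\delta(\alpha)\ge0,\qquad\quad \mathrm{MDR}(\delta)=E\nu(S_1)-\ell_\delta(1). \tag{6.1}$$

Write $\ell_t$ for the line of $\delta_t$. Since $\delta_t$ rejects exactly where $t-T>0$, its line is the highest at $u=t$:

$$\ell_t(t)=E\int_S(t-T)_+\,d\nu\ \ge\ \ell_\delta(t)\qquad\text{for every }\delta. \tag{6.2}$$

**a.** With $t=(1+\lambda)^{-1}$, the risk of $\delta$ equals $E\nu(S_1)-(1+\lambda)\ell_\delta(t)$. Apply (6.2).

**b.** By (6.2), the function $c\mapsto\ell_c(t)=tG_1(c)-(1-t)G_0(c)$ is largest at $c=t$, so its derivative vanishes there. Hence $g_1(t)/g_0(t)=(1-t)/t$ wherever the ratio is defined, and this decreases in $t$.

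**c.** By (6.1), $t_{OR}=\sup\{t\in[0,1]:\ell_t(\alpha)\ge0\}$. By (6.2), $\ell_\alpha(\alpha)\ge0$, so $t_{OR}\ge\alpha$. The indicator $I(T<t)$ is left-continuous in $t$, and by dominated convergence so is $\ell_t(\alpha)$. Thus $\ell_{t_{OR}}(\alpha)\ge0$, and the oracle rule meets the constraint.

Let $\delta$ be any rule with $\ell_\delta(\alpha)\ge0$. By (6.1) it remains to show that $\ell_{t_{OR}}(1)\ge\ell_\delta(1)$. If $t_{OR}=1$, this is (6.2). Otherwise take $t\in(t_{OR},1)$. The definition of $t_{OR}$ and (6.2) give

$$\ell_t(\alpha)<0\le\ell_\delta(\alpha),\qquad\quad \ell_t(t)\ge\ell_\delta(t).$$

The affine function $\ell_t-\ell_\delta$ is negative at $\alpha$ and nonnegative at $t$. Since $\alpha<t<1$, it is positive at $1$. Hence $G_1(t)=\ell_t(1)>\ell_\delta(1)$. Let $t\downarrow t_{OR}$ and use the continuity of $G_1$. ∎

### 6.2. Proof of Theorem 3 and Corollary 1

Let $W_m=\nu\{s:\theta(s)\ne\theta^m(s)\}$. For either procedure, $\nu(S_{\rm FP})\le\nu(R_r)Q_r+W_m$. The FDP is zero unless $\nu(R_r)>c_0$, so for every outcome

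$$\mathrm{FDP}\le Q_r+W_m/c_0. \tag{6.3}$$

The index $r$ is a function of $\boldsymbol X^n$. Conditioning on $\boldsymbol X^n$ therefore gives $EQ_r\le\alpha$ for Procedure 1, and $P(Q_r>\tau-\varepsilon_0)\le\alpha$ for Procedure 2. By (6.3) and Markov's inequality, the two procedures satisfy respectively

$$\mathrm{FDR}\le\alpha+\frac{EW_m}{c_0},\qquad\quad \mathrm{FDX}_\tau\le\alpha+P(W_m>c_0\varepsilon_0)\le\alpha+\frac{EW_m}{c_0\varepsilon_0}.$$

When the pixels are single points, $W_m=0$, which proves Corollary 1.

It remains to show that $EW_m\to0$. If $\theta(s)\ne\theta^m(s)$, then a finite endpoint $a$ of $A$ lies between $\mu(s)$ and $\mu^m(s)$, so $|\mu(s)-a|\le|\mu(s)-\mu^m(s)|$. For every $\eta>0$, therefore,

$$EW_m\le\int_S P\{|\mu-\mu^m|\ge\eta\}\,d\nu+\sum_a\int_S P\{|\mu-a|<\eta\}\,d\nu,$$

where the sum is over the finite endpoints of $A$. Let $m\to\infty$ using Condition 2, and then $\eta\downarrow0$ using Condition 1. ∎

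### 6.3. Proofs of Theorems 2 and 4

Section 6.1 uses only a finite measure space and binary states, not the form of (1.1). Apply it with $S=\{1,\dots,K\}$, $\nu(\{k\})=w_k$ and $\theta(k)=\vartheta_k$. Then the mFDR and MDR become the mFCR and MCR, while

$$G_0=\sum_k w_k(1-p_k)G_{0k},\qquad G_1=\sum_k w_kp_kG_{1k}.$$

This proves Theorem 2.

For Theorem 4, conditioning on $\boldsymbol X^n$ gives

$$\mathrm{FCR}=E\left\{\frac{\sum_{k\le r}w_{(k)}T_{(k)}}{(\sum_{k\le r}w_{(k)})\vee1}\right\},$$

and the ratio is at most $\alpha$ by the choice of $r$. ∎
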